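\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Assumption}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\p}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\ts}{\theta^\star}
\newcommand{\tes}{\hat\theta_n}
\newcommand{\cil}{\xrightarrow{\mathcal L}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Singular asymptotic variance in misspecified SDE models]{Singular asymptotic variance and the bootstrap in misspecified ergodic stochastic differential equation models}
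\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks whether the asymptotic variance of the Gaussian quasi-likelihood estimator for a misspecified ergodic stochastic differential equation is invertible. We compute its kernel. For pure-jump noise with infinite activity or a continuous jump law, the variance is invertible whenever the fitted drift changes sign. For Wiener noise it can be singular: a Vasicek fit is singular exactly when the true squared scale is a polynomial of degree at most two, as for Cox--Ingersoll--Ross data. In a singular direction involving the drift, the estimator converges at rate $T_n$, the length of the observation period, and the weighted block bootstrap is inconsistent. With $k_n$ blocks, the inconsistency persists as long as the variance in that direction is $O(k_n/T_n)$. Subtracting an explicit boundary term from each block gives a bootstrap for the score that is valid over all convex sets, whatever the rank.
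\end{abstract}

\maketitle

\section{Introduction}
Let the data come from a stationary solution of the scalar stochastic differential equation
\begin{equation}\label{dg}
dX_t=A(X_t)dt+C(X_{t-})dZ_t,
\end{equation}
where
\begin{itemize}
\item $Z$ is a standard Wiener process (the diffusion case) or a pure-jump L\'evy process (the pure-jump case);
\item $X$ is observed at $t_j=jh_n$, $0\le j\le n$, with $T_n:=nh_n\to\infty$ and $nh_n^2\to0$.
\end{itemize}
To these data one fits a model
\begin{equation*}
dX_t=a(X_t,\al)dt+c(X_{t-},\gam)dZ_t,
\end{equation*}
which need not contain \eqref{dg}. The parameter $\theta=(\gam,\al)$ ranges over a bounded convex domain $\Theta=\Theta_\gam\times\Theta_\al\subset\R^p$.

The Gaussian quasi maximum likelihood estimator (GQMLE) $\tes$ was studied under correct specification in \cite{Kes97,Mas13}, and under misspecification in \cite{McK84,UchYos11} for diffusions and in \cite{Ueh19} for pure-jump noise. For the optimal parameter $\ts$, this theory gives
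\begin{equation}\label{an}
\sqrt{T_n}(\tes-\ts)\cil N\big(0,\Gamma^{-1}\Sigma(\Gamma^{-1})^\top\big).
\end{equation}
The scale parameter of a diffusion with correctly specified scale is known to converge at the faster rate $\sqrt n$. In all other cases the tables in \cite{Ueh19,Ueh20} list the rate $\sqrt{T_n}$. Uehara \cite{Ueh20} constructed a weighted block bootstrap, with an adjustment term that selects between these two rates, to treat all cases at once.

However, $\Sigma$ involves solutions of Poisson equations, and the general theory only shows that it is nonnegative definite (see \cite[Theorem 3.7]{Ueh19}). We ask: \emph{can misspecification make $\Sigma$ singular, and if so, what happens to the estimator and its bootstrap?} We know of no earlier treatment of this question. Our answer has four parts.
\begin{enumerate}
\item We determine $\ker\Sigma$ (Theorem \ref{kernel}). Jumps almost always force it to be trivial. For diffusions it is nontrivial already when the Vasicek model is fitted to Cox--Ingersoll--Ross (CIR) data.
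\item In singular directions involving the drift, the GQMLE has a third rate, $T_n$. We find the limit law, which is in general not Gaussian, and a condition under which no estimator is faster (Theorem \ref{rate}).
\item In a direction $u$ involving the drift, the bootstrap of \cite{Ueh20} with $k_n$ blocks is consistent if and only if $u^\top\Sigma u\gg k_n/T_n$ (Theorem \ref{fail}). The truth may vary with $n$, so this also covers nearly singular models.
\item A boundary correction gives a valid bootstrap for the score and confidence regions of asymptotically exact level. It needs no estimate of the rank and no adjustment term (Theorem \ref{fix}).
\end{enumerate}
Table \ref{tab} compares the orders of magnitude. Note that $n^{-1/2}=o(T_n^{-1})$, since $nh_n^2\to0$.

\begin{table}[t]
\caption{Inference on $u^\top\Gamma\ts$ in the diffusion case, $u=(u_\gam,u_\al)$, and on the ratio $\gam^2/\mu$ of Example \ref{cir}}\label{tab}
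\begin{tabular}{cccc}
\hline
 & GQMLE error & bootstrap of \cite{Ueh20} & corrected region\\ \hline
$u\notin\ker\Sigma$ & $T_n^{-1/2}$ & $T_n^{-1/2}$ & $O_p(T_n^{-1/2})$\\
$u\in\ker\Sigma$, $u_\al\ne0$ & $T_n^{-1}$ & $k_n^{1/2}T_n^{-1}$ & $O_p(T_n^{-1})$\\
Vasicek fit to CIR & $T_n^{-1}$ & $k_n^{1/2}T_n^{-1}$ & $O_p(n^{-1/2})$\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The link between zero asymptotic variance and telescoping sums is classical \cite{Leo61}. Removing the stochastic integral from a drift score by It\^o's formula appears in \cite{Lan79,Sor01}. Inverting a studentized score is the device of \cite{StoWri00}, and it was extended to moment functions with singular variance in \cite{AndGug19,GraSmi19}. In our problem the individual scores are not degenerate, but their sum telescopes. Faster rates and conservative tests caused by a singular long-run variance are also known in cointegrating regression \cite{KhePhi23}.

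We use the following notation. The index $n$ is dropped from $h$, $T$ and $k$. A prime denotes $\p_x$, $v^{\otimes2}=vv^\top$, $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$, and $\|\cdot\|_q$ is the norm of $L^q(P)$. When the argument $\theta$ is omitted, it equals $\ts$. The relation $x_n\lesssim y_n$ means $x_n\le Ky_n$ for a constant $K$ and all large $n$, and $\asymp$ means that this holds in both directions. We write $(P_t)$ for the semigroup of $X$, $\pi_0$ for its stationary law and $\nu_0$ for the L\'evy measure of $Z$.

Section \ref{setting} defines the estimator and lists the assumptions. The main results are stated in Section \ref{main} and illustrated in Section \ref{examples}. Section \ref{proofs} contains the proofs.

\section{Gaussian quasi-likelihood estimation and assumptions}\label{setting}
As in \cite{Ueh20}, $\hat\gam_n$ maximizes $\HH_{1,n}$ over $\bar\Theta_\gam$, and $\hat\al_n$ maximizes $\HH_{2,n}(\cdot,\hat\gam_n)$ over $\bar\Theta_\al$, where
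\begin{align*}
\HH_{1,n}(\gam)&=-\frac1{2h}\sum_{j=1}^n\Big\{h\log c^2(X_{t_{j-1}},\gam)+\frac{(\Delta_jX)^2}{c^2(X_{t_{j-1}},\gam)}\Big\},\\
\HH_{2,n}(\al,\gam)&=-\frac1{2h}\sum_{j=1}^n\frac{(\Delta_jX-ha(X_{t_{j-1}},\al))^2}{c^2(X_{t_{j-1}},\gam)}.
\end{align*}
The components of $\ts=(\gam^\star,\al^\star)$ maximize, respectively,
\[
\HH_1(\gam)=-\frac12\pi_0\Big(\log c^2(\cdot,\gam)+\frac{C^2}{c^2(\cdot,\gam)}\Big),\qquad
\HH_2(\al)=-\frac12\pi_0\Big(\frac{(A-a(\cdot,\al))^2}{c^2(\cdot,\gam^\star)}\Big).
\]
Define the $\R^p$-valued functions $\Phi=(c^{-3}\p_\gam c,\,0)$ and $\Psi=(0,\,c^{-2}\p_\al a)$ of $(x,\theta)$. The quasi-score $\G_n=(h\p_\gam\HH_{1,n},\p_\al\HH_{2,n})$ equals $\sum_{j=1}^n\zeta_j$, where
\[
\zeta_j(\theta)=\Phi(X_{t_{j-1}},\theta)(\Delta_jX)^2+\Psi(X_{t_{j-1}},\theta)\Delta_jX-h(c^2\Phi+a\Psi)(X_{t_{j-1}},\theta).
\]
Put $G(\theta)=\pi_0\big(\{\Phi(C^2-c^2)+\Psi(A-a)\}(\cdot,\theta)\big)$, and let $\Gamma=\p_\theta G(\ts)$ and $\hat\Gamma_n=T^{-1}\p_\theta\G_n(\tes)$ be the Jacobian matrices.

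Throughout, $I$ is an open interval. We write $\mathcal C^2_\uparrow$ for the twice continuously differentiable functions on $\bar I$ that have polynomial growth together with both derivatives.

\begin{Assumption}\label{noise}
$A,C^2\in\mathcal C^2_\uparrow$, $C>0$ on $I$, and one of the following holds.
\begin{enumerate}
\item \textbf{Diffusion case}: $Z$ is a standard Wiener process, and solutions started in the state space $I$ never leave it.
\item \textbf{Pure-jump case}: $Z$ has no Gaussian part, $E[Z_1]=0$, $E[Z_1^2]=1$, and $Z_1$ has all moments. The functions $A$ and $C$ are Lipschitz on $\R$, and solutions started in the state space $\bar I$ never leave it.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{stab}
$X$ is stationary, and $\pi_0$ has support $\bar I$ and all moments. For each $q\ge0$ there is a $K$ such that
\[
|P_t\varphi(x)-\pi_0(\varphi)|\le K(1+|x|)^Ke^{-t/K}
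\]
for all $t\geq0$, all states $x$ and all measurable $\varphi$ with $|\varphi(y)|\le(1+|y|)^q$.
\end{Assumption}

\begin{Assumption}\label{model}
\begin{enumerate}
\item The functions $a$, $c$ and $1/c$ are smooth on $\bar I\times\bar\Theta$. They and all their partial derivatives have polynomial growth in $x$, uniformly in $\theta$.
\item The maximizers $\gam^\star$ and $\al^\star$ are unique, $\ts\in\Theta$, and $\Gamma$ is invertible.
\item The components of $\p_\gam c(\cdot,\gam^\star)$ are linearly independent on $I$, and so are those of $\p_\al a(\cdot,\al^\star)$.
\end{enumerate}
\end{Assumption}

These assumptions are in force from now on. Two comments are in order.
\begin{itemize}
\item Compared with \cite{Ueh20}, we add stationarity, connected support and more smoothness of the model. We need no regularity of Poisson solutions and no bound on the Blumenthal--Getoor index. In the diffusion case we need no Lipschitz condition, so the CIR process is allowed.
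\item Assumption \ref{model}(3) excludes the trivial singularity in which a linear combination of the components of $\zeta_j$ is identically zero.
\end{itemize}

The matrix $\Sigma$ in \eqref{an} is $\lim_{t\to\infty}t^{-1}E[H_t^{\otimes2}]$, where
\[
H_t=\int_0^t\Phi(X_{s-})d[X]_s+\int_0^t\Psi(X_{s-})dX_s-\int_0^t(c^2\Phi+a\Psi)(X_s)ds.
\]
The existence of this limit and \eqref{an} itself follow from Section \ref{aux}. We use the normalization $\sqrt T$ in every case, so the scale block of $\Sigma$ is zero for a correctly specified diffusion.

\section{Main results}\label{main}
\subsection{Kernel of the asymptotic variance}
For $u=(u_\gam,u_\al)\in\R^p$, write $\phi_u=u^\top\Phi$, $\psi_u=u^\top\Psi$ and $s_u=(u^\top\Sigma u)^{1/2}$. Fix $x_0\in I$ and set
\[
F(x,\theta)=\int_{x_0}^x\Psi(y,\theta)dy,\qquad \rho=\Phi-\tfrac12\Psi',\qquad m=\rho C^2-c^2\Phi-a\Psi.
\]
In the diffusion case, It\^o's formula gives
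\begin{equation}\label{ito}
H_t=\int_0^tm(X_s)ds+F(X_t)-F(X_0).
\end{equation}
In the pure-jump case we use the following condition.
\begin{itemize}
\item[(R)] For every $x\in I$, the set $\supp\nu_0$ has an accumulation point $z\in\R$ with $1+zC'(x)\ne0$.
\end{itemize}
It holds if $\nu_0(\R)=\infty$, by taking $z=0$. It also holds if $\supp\nu_0$ has two accumulation points. Hence it can fail only for a compound Poisson noise with a discrete jump law.

\begin{Thm}\label{kernel}
\begin{enumerate}
\item In the diffusion case, $u\in\ker\Sigma$ if and only if $u^\top m\equiv0$, that is,
\begin{equation}\label{sing}
\big(\phi_u-\tfrac12\psi_u'\big)C^2=c^2\phi_u+a\psi_u\quad\text{on }I.
\end{equation}
\item In the pure-jump case under \textup{(R)}, $u\in\ker\Sigma$ if and only if
\begin{equation}\label{singj}
\phi_u\text{ is constant},\qquad\psi_u'=2\phi_u,\qquad c^2\phi_u+a\psi_u=0\quad\text{on }I.
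\end{equation}
In particular, $\Sigma$ is positive definite if $a(\cdot,\al^\star)$ vanishes somewhere in $I$ but not everywhere.
\end{enumerate}
\end{Thm}

\begin{Rem}
The true drift enters \eqref{sing} only through $\ts$. For $u_\al=0$, the equation says that $C^2=c^2$ wherever $\phi_u\ne0$. This is the degeneracy behind the known rate $\sqrt n$. For $u_\al\ne0$, the solutions $C^2=(c^2\phi_u+a\psi_u)/(\phi_u-\psi_u'/2)$ are in general misspecified. So the correctly specified diffusion is one member of a family of singular cases.
\end{Rem}

\subsection{Convergence rate in singular directions}
Let $(\xi_1,\xi_2)$ be the centered Gaussian limit in law of $T^{-1/2}(\G_n,\p_\theta\G_n-T\Gamma)$. For $v_1\in\R^p$ and $v_2\in\R^{p\times p}$, put
\[
Q(v_1,v_2)=v_2\Gamma^{-1}v_1-\tfrac12\p_\theta^2G(\ts)[\Gamma^{-1}v_1,\Gamma^{-1}v_1].
\]
Let $X^{(0)}$ and $X^{(1)}$ have law $\pi_0$ and be independent of each other and of $(\xi_1,\xi_2)$.

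\begin{Thm}\label{rate}
Consider the diffusion case, and let $u\in\ker\Sigma$.
\begin{enumerate}
\item We have
\[
Tu^\top\Gamma(\tes-\ts)\cil u^\top\big\{F(X^{(0)})-F(X^{(1)})+Q(\xi_1,\xi_2)\big\}.
\]
The limit is nondegenerate if $u_\al\ne0$.
\item Suppose that $u^\top Q(\xi_1,\xi_2)$ is not almost surely zero. Then there are $\varphi\in C_c^\infty(I)$ and $\epsilon>0$ with the following property. Let $P^{(n)}$ be the law of the stationary diffusion with coefficients $(A+\frac12T^{-1/2}C^2\varphi',C)$, and let $\ts_n$ be an optimal parameter for it. Every sequence of estimators $S_n$ based on $(X_t)_{t\le T}$ satisfies
\[
\liminf_{n\to\infty}\Big\{P\big(T|S_n-u^\top\Gamma\ts|>\epsilon\big)+P^{(n)}\big(T|S_n-u^\top\Gamma\ts_n|>\epsilon\big)\Big\}>0.
\]
\end{enumerate}
\end{Thm}

\subsection{Behavior of the block bootstrap}
Split $\{1,\dots,n\}$ into $k$ consecutive blocks of equal size, where $k$ divides $n$. Each block covers a time span $\ell=T/k$. Let $Y_i(\theta)$ be the sum of $\zeta_j(\theta)$ over the $i$-th block.

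\begin{Assumption}\label{weights}
$k\to\infty$ and $k/T\to0$. The weights $w_1,w_2,\dots$ are i.i.d., independent of $X$, and have mean one and variance one.
\end{Assumption}

We read the condition $E[w_i^2]=1$ in \cite{Ueh20} as $\Var[w_i]=1$. Up to signs and normalization, the proposal of \cite[Theorem 3.7 and Remark 3.8]{Ueh20} is to approximate the law of $-T\hat\Gamma_n(\tes-\ts)$ by the law of
\[
\G_n^{\B}=\sum_{i=1}^k(w_i-1)Y_i(\tes)
\]
under $P^\B$, the conditional probability given $X$. To cover nearly singular models, we let the truth move with $n$.

\begin{Def}
A \emph{drifting sequence} is a family of diffusions on $I$ with coefficients $(A_n,C_n)$, $n\in\mathbb N\cup\{\infty\}$, such that:
\begin{itemize}
\item each satisfies Assumptions \ref{noise}--\ref{model}, with growth, moment and ergodicity bounds independent of $n$;
\item $(A_n,C_n)\to(A_\infty,C_\infty)$ pointwise, and the stationary laws converge weakly to that of the limit;
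\item the components of $m$, taken over all members at their optimal parameters, span a finite-dimensional space $\mathcal E$.
\end{itemize}
The $n$-th sample is generated by the $n$-th member, and $\pi_0,\ts,\Gamma,\Sigma$ refer to that member.
\end{Def}

A fixed diffusion is a drifting sequence. The last condition also holds if $a$ is linear in $\al$, $c=\gam c_0(x)$, and the $C_n^2$ lie in a finite-dimensional space.

\begin{Thm}\label{fail}
Consider a drifting sequence under Assumption \ref{weights}, and unit vectors $u=u_n$ with $\liminf|u_\al|>0$. Then $\lambda_u:=\Var_{\pi_0}(u^\top F)\asymp1$, and:
\begin{enumerate}
\item $-T\hat\Gamma_n(\tes-\ts)=\G_n+O_p(1)$ and $E[(u^\top\G_n)^2]=(Ts_u^2+2\lambda_u)(1+o(1))$.
\item Under $P^\B$, the law of $u^\top\G_n^\B/\sqrt{Ts_u^2+2k\lambda_u}$ converges to $N(0,1)$ in probability.
\item The distance
\[
d_n=\sup_{x\in\R}\big|P^\B(u^\top\G_n^\B\le x)-P(-Tu^\top\hat\Gamma_n(\tes-\ts)\le x)\big|
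\]
tends to $0$ in probability if and only if $Ts_u^2/k\to\infty$. If $Ts_u^2/k\to0$, then $d_n\cip1/2$.
\end{enumerate}
\end{Thm}

\begin{Rem}
The boundary term in \eqref{ito} occurs once in the score and $k$ times in its bootstrap version. In a singular direction with $u_\al\neq0$, bootstrap intervals are therefore too long by a factor of order $\sqrt k$, and their coverage tends to one. Weak limits at the scale $\sqrt T$ do not show this, because both laws collapse to a point. For $k\asymp T^\delta$ with $\delta\in(1/2,1)$, the range used in \cite{Ueh20}, the bootstrap fails whenever $s_u\lesssim T^{-1/4}$.
\end{Rem}

\subsection{Boundary corrected bootstrap}
The function $F$ depends only on the fitted model, so the boundary terms can be removed. Define
\begin{gather*}
\tilde Y_i(\theta)=Y_i(\theta)-F(X_{i\ell},\theta)+F(X_{(i-1)\ell},\theta),\qquad\tilde\G_n(\theta)=\sum_{i=1}^k\tilde Y_i(\theta),\\
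\tilde\G_n^\B(\theta)=\sum_{i=1}^k(w_i-1)\big\{\tilde Y_i(\theta)-k^{-1}\tilde\G_n(\theta)\big\}.
\end{gather*}
Let $V_n(\theta)=\sum_i\{\tilde Y_i(\theta)-k^{-1}\tilde\G_n(\theta)\}^{\otimes2}$ be the bootstrap variance. For $\chi>0$, put
\[
\mathcal R_n=\big\{\theta\in\Theta:\ (u^\top\tilde\G_n(\theta))^2\le\chi\,u^\top V_n(\theta)u\ \text{ for all }u\in\R^p\big\}.
\]
When $V_n(\theta)$ is invertible, the constraint reads $\tilde\G_n(\theta)^\top V_n(\theta)^{-1}\tilde\G_n(\theta)\le\chi$. We impose one condition on the fitted model. For a drifting sequence it is required only at the limit.
\begin{itemize}
\item[(S)] The scale density $\exp(-\int_{x_0}^x2a/c^2\,dy)$ at $\ts$ is not of the form $\psi_u$.
\end{itemize}
This holds if the scale density grows faster than every polynomial, or if $\p_\al a(\cdot,\al^\star)$ vanishes at a point of $I$.

\begin{Thm}\label{fix}
Suppose that Assumption \ref{weights} and \textup{(S)} hold. Consider either a drifting sequence or the pure-jump case under \textup{(R)}.
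\begin{enumerate}
\item With the supremum taken over all convex Borel sets $D\subset\R^p$,
\[
\sup_D\big|P^\B(\tilde\G_n^\B(\ts)\in D)-P(\tilde\G_n(\ts)\in D)\big|\cip0.
\]
\item $P(\ts\in\mathcal R_n)\to P(\chi^2_p\le\chi)$, where $\chi_p^2$ is chi-squared with $p$ degrees of freedom.
\item There is an $\epsilon_0>0$ such that, for any unit vectors $u=u_n$,
\[
\sup\big\{|u^\top\Gamma(\theta-\ts)|:\theta\in\mathcal R_n,\ |\theta-\ts|\le\epsilon_0\big\}=O_p\Big(\frac{s_u}{\sqrt T}+\frac1T\Big).
\]
\end{enumerate}
\end{Thm}

Here and below $\sup\emptyset=0$. The class of convex sets is invariant under invertible linear maps, so (1) covers every direction at its own rate. The localization in (3) is needed because $G$ may have other zeros. For $u\in\ker\Sigma$, the bound in (3) has the order of the lower bound in Theorem \ref{rate}(2).

\section{Examples}\label{examples}
We start with the Vasicek model $a=\kappa(\mu-x)$, $c=\gam$, where $\theta=(\gam,\kappa,\mu)$ and $\bar\Theta\subset(0,\infty)^2\times\R$. Stationarity gives $\pi_0(A)=0$ and $\pi_0(2xA+C^2)=0$. Hence
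\[
\mu^\star=E[X_0],\qquad(\gam^\star)^2=\pi_0(C^2),\qquad\kappa^\star=\frac{\pi_0(C^2)}{2\Var[X_0]},
\]
provided that this point lies in $\Theta$, which we assume. Assumption \ref{model} and (S) then hold. By Theorem \ref{kernel}(2), $\Sigma$ is invertible for every pure-jump truth satisfying (R). For diffusions, the exceptions are the scale coefficients of the Pearson family \cite{ForSor08}, with an arbitrary true drift.

\begin{Prop}\label{vas}
Fit the Vasicek model to a diffusion. Then $\Sigma$ is singular if and only if $C^2(x)=\sigma_0+\sigma_1x+\sigma_2x^2$ on $I$ for some constants $\sigma_i$. In that case $\Sigma$ has rank two, and the function
\[
\varrho(\theta)=\sigma_0+\sigma_1\mu+\sigma_2\Big(\mu^2+\frac{\gam^2}{2\kappa}\Big)-\gam^2
\]
vanishes at $\ts$. Moreover, $T\varrho(\tes)\cil L(X^{(1)})-L(X^{(0)})$, where
\[
L(x)=\{(\sigma_1+\sigma_2\mu^\star)x+\sigma_2x^2/2\}/\kappa^\star.
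\]
Under Assumption \ref{weights}, $\sup_{\theta\in\mathcal R_n}|\varrho(\theta)|=O_p(n^{-1/2})$.
\end{Prop}

\begin{Example}[CIR data]\label{cir}
Let $A=\kappa_0(\mu_0-x)$ and $C^2=\sigma_1x$ on $I=(0,\infty)$, with positive parameters and $2\kappa_0\mu_0\ge\sigma_1$. The functions $1+x^q$, $q\ge1$, are Lyapunov functions, and the noncentral chi-squared transition density shows that bounded sets are small. So Assumption \ref{stab} follows from \cite{DowMeyTwe95}. Proposition \ref{vas} gives
\[
T\Big(\frac{\hat\gam_n^2}{\hat\mu_n}-\sigma_1\Big)\cil\frac{\sigma_1}{\kappa_0\mu_0}(X^{(0)}-X^{(1)}),
\]
a difference of independent gamma variables. The linearized bootstrap of Theorem \ref{fail} attributes an error of order $\sqrt k/T$ to this ratio. On $\mathcal R_n$, the ratio $\gam^2/\mu$ is within $O_p(n^{-1/2})$ of $\sigma_1$. This is the rate obtained by fitting the correct model.
\end{Example}

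\begin{Example}[Bounded elliptic scale]
Singularity also occurs under the assumptions of \cite{Ueh20}. Write $\tau=\tanh x$, and take
\[
A=-\beta x\quad(\beta>0),\qquad C^2=\frac{1+\tau^2}{2-\tau^2},\qquad a=-\al\tau,\qquad c=\gam.
\]
For all $\theta$, the components of $m$ satisfy
\[
\gam^3m_1=C^2-\gam^2,\qquad\gam^3m_1+2\gam^2m_2=(1-2\al)\tau^2+1-\gam^2.
\]
At $\ts$ both functions are centered. So the second equals $(\pi_0(C^2)-1)(\tau^2/\pi_0(\tau^2)-1)$, and $\Sigma$ is singular exactly when $\pi_0(C^2)=1$. The mean $\pi_0(C^2)$ is continuous in $\beta$, with limits $2$ as $\beta\to0$ and $1/2$ as $\beta\to\infty$. It therefore equals one at some $\beta_0$, where $\ts=(1,1/2)$.

Now let $\beta_n\to\beta_0$, and let $u$ be the unit vector proportional to $(\gam^\star,2)$. Lemma \ref{fine} gives $s_u\asymp|\pi_0(C^2)-1|$. The uncorrected bootstrap is thus consistent in this direction if and only if $|\pi_0(C^2)-1|\gg\sqrt{k/T}$.
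\end{Example}

\begin{Example}[Constant coefficients]
Fit $a=\al$, $c=\gam$ to a diffusion, with $\ts$ interior. Then $\al^\star=0$, $\hat\al_n=(X_T-X_0)/T$, and $u=(0,1)\in\ker\Sigma$. The bootstrap estimator of \cite{Ueh20} satisfies
\[
T(\hat\al_n^\B-\hat\al_n)=\hat\gam_n^2\,u^\top\G_n^\B\Big/\Big(k^{-1}\sum_iw_i\Big).
\]
By Theorem \ref{fail}, the Kolmogorov distance in \cite[(3.11)]{Ueh20} is at least $1/2-o_p(1)$. That statement therefore needs a nondegeneracy hypothesis, which can be checked with Theorem \ref{kernel}.
\end{Example}

\begin{Example}[Poisson noise]
Condition (R) cannot be dropped. Let $Z$ be a compensated standard Poisson process, $A=-x$, $C=1$ and $I=(-1,\infty)$; see \cite{Kul09} for exponential ergodicity. The Vasicek fit has $\ts=(1,1,0)$, so the fitted drift changes sign. Nevertheless, $u=(1,0,-1)$ gives $u^\top H_t=([Z]_t-t)-Z_t=0$.
\end{Example}

\section{Proofs}\label{proofs}
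In this section $q\ge2$ is arbitrary and $R(x)$ stands for a bound of the form $K(1+|x|)^K$. A term $O_q(x_n)$ has $L^q$-norm $\lesssim x_n$. Constants do not depend on $n$, on the time $t$, or on the unit vector $u$.

Along a drifting sequence, $A_n$ and $C_n^2$ converge locally uniformly, and the stationary laws converge weakly with bounded moments. Hence the contrasts $\HH_1$ and then $\HH_2$ converge uniformly. It follows that $\ts$, $\Gamma$, $\Var_{\pi_0}(F)$, $m\in\mathcal E^p$ and
\[
\Xi:=2\pi_0(C^4\rho^{\otimes2})
\]
converge to their values at the limit.

\subsection{Auxiliary results for blocked sums}\label{aux}
The first two lemmas apply both to drifting sequences and to the pure-jump case. For $p_0,p_1,p_2\in\mathcal C^2_\uparrow$, define
\begin{align*}
S^n_t&=\sum_{0<t_j\le t}\big\{p_2(X_{t_{j-1}})(\Delta_jX)^2+p_1(X_{t_{j-1}})\Delta_jX+hp_0(X_{t_{j-1}})\big\},\\
S_t&=\int_0^tp_2(X_{s-})d[X]_s+\int_0^tp_1(X_{s-})dX_s+\int_0^tp_0(X_s)ds.
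\end{align*}
Put $b=p_2C^2+p_1A+p_0$ and $g=-\int_0^\infty(P_sb-\pi_0(b))ds$.

\begin{Lem}\label{coarse}
The process $M_t=S_t-t\pi_0(b)-g(X_t)+g(X_0)$ is a martingale with stationary increments, and $\|M_t\|_q\lesssim\sqrt t$ for $t\ge1$. For observation times $t\in[1,T]$,
\[
\|S_t^n-t\pi_0(b)-M_t\|_q\lesssim1+\big(h^{1/(2q)}+h\sqrt T\big)\sqrt t.
\]
In the pure-jump case, $g$ is continuous on $\bar I$.
\end{Lem}

\begin{proof}
By Assumption \ref{stab}, the integral defining $g$ converges locally uniformly and $|g|\le R$. In the pure-jump case the solution is $L^q$-continuous in its starting point, so $P_sb$ and $g$ are continuous. The process $S_t-\int_0^tb(X_s)ds$ is a martingale. By the Markov property, so is $\int_0^t(b(X_s)-\pi_0(b))ds-g(X_t)$. Hence $M$ is a martingale. Burkholder's inequality, applied to increments over intervals of length at most one, bounds $\|M_t\|_q$.

Let $L$ be either of the L\'evy martingales $Z_t$ and $[Z]_t-t$. For predictable $v$, the Burkholder and Kunita inequalities \cite[Section 4.4]{App09} give
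\begin{equation}\label{kun}
E\Big|\int_0^tv_s\,dL_s\Big|^q\lesssim(1+t^{q/2-1})\int_0^tE|v_s|^qds.
\end{equation}
In particular, $\|X_s-X_0\|_q\lesssim s^{1/q}$ for $s\le1$. Write $\underline s=t_{j-1}$ for $s\in(t_{j-1},t_j]$. Since $(\Delta_jX)^2=\Delta_j[X]+2\int_{t_{j-1}}^{t_j}(X_{s-}-X_{\underline s})dX_s$, we have
\begin{align*}
S_t^n-S_t={}&\int_0^t\{p_1(X_{\underline s})-p_1(X_{s-})+2p_2(X_{\underline s})(X_{s-}-X_{\underline s})\}C(X_{s-})dZ_s\\
&+\int_0^t\{p_2(X_{\underline s})-p_2(X_{s-})\}C^2(X_{s-})d([Z]_s-s)+\int_0^tr(X_{\underline s},X_s)ds,
\end{align*}
where $r(x,y)=p_2(x)\{C^2(y)+2(y-x)A(y)\}+p_1(x)A(y)+p_0(x)-b(y)$.

The first two integrands are $O_q(h^{1/(2q)})$, so \eqref{kun} bounds their integrals by $O_q(h^{1/(2q)}\sqrt t)$. Next, $r(x,x)=0$ and $r(x,\cdot)\in\mathcal C^2_\uparrow$. By Dynkin's formula, the integral of $r$ over one sampling interval has conditional mean $O_q(h^2)$ given the past. The integral itself is $O_q(h)$. Burkholder's inequality therefore bounds the last term by $O_q(th+\sqrt{th})$.
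\end{proof}

Apply the lemma to the derivatives of $\zeta_j(\theta)$ and use Sobolev's inequality on $\Theta$. For $r=0,\dots,3$ and observation times $t\in[1,T]$, this gives
\begin{equation}\label{unif}
\Big\|\sup_\theta\Big|\p_\theta^r\Big(\sum_{0<t_j\le t}\zeta_j(\theta)-tG(\theta)\Big)\Big|\Big\|_q\lesssim\sqrt t.
\end{equation}
The same argument applies to $h\HH_{1,n}$, and to $\HH_{2,n}$ after its term in $(\Delta_jX)^2$, which is free of $\al$, is removed. It yields uniform laws of large numbers, and hence $\tes-\ts\cip0$. So $\G_n(\tes)=0$ with probability tending to one. By \eqref{unif}, $G(\tes)=O_p(T^{-1/2})$. Therefore $\tes-\ts$ and $\hat\Gamma_n-\Gamma$ are $O_p(T^{-1/2})$. Expanding $\G_n(\tes)=0$ to second order now gives
\begin{equation}\label{second}
T\Gamma(\tes-\ts)=-\G_n+Q\Big(\frac{\G_n}{\sqrt T},\frac{\p_\theta\G_n-T\Gamma}{\sqrt T}\Big)+o_p(1).
\end{equation}

Let $Y_i^\circ(\theta)=Y_i(\theta)-k^{-1}\G_n(\theta)$. Centering at the mean minimizes a sum of squares. So for all $\theta\ne\ts$,
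\begin{equation}\label{lip}
\frac{\sum_i|Y_i^\circ(\theta)-Y_i^\circ(\ts)|^2}{|\theta-\ts|^2}\le\sum_{i=1}^k\sup_{\vartheta\in\Theta}|\p_\theta Y_i(\vartheta)-\ell\,\p_\theta G(\vartheta)|^2=O_p(T).
\end{equation}
Since $\sup_\theta|\p_\theta^rF(\cdot,\theta)|\le R$, both \eqref{unif} and \eqref{lip} remain true for the corrected sums.

From now on, $M$ and $g$ are the $\R^p$-valued objects of Lemma \ref{coarse} associated with $\zeta_j(\ts)$. Thus $H_t=M_t+g(X_t)-g(X_0)$ and $E[M_t^{\otimes2}]=t\Sigma$.

\begin{Lem}\label{block}
Let $k\to\infty$ and $\ell=T/k\to\infty$. Let $U_1$ be a vector-valued functional of $(X_s)_{s\le\ell}$ with $\|U_1\|_8\lesssim1$, and let $U_i$ be its shift by the time $(i-1)\ell$.
\begin{enumerate}
\item $k^{-1}\sum_iU_i^{\otimes2}-E[U_1^{\otimes2}]\cip0$ and $k^{-1/2}\max_i|U_i|\cip0$.
\item If $E[U_1|X_0]=0$ and $E[U_1^{\otimes2}]\to V$, then $k^{-1/2}\sum_iU_i\cil N(0,V)$. This sum, $X_0$ and $X_T$ are asymptotically independent.
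\item Let $y_1,\dots,y_k\in\R^d$ be functions of the data with $\sum_iy_i^{\otimes2}\cip I_d$ and $\max_i|y_i|\cip0$. Then the $P^\B$-law of $\sum_i(w_i-1)y_i$ converges in probability to $N(0,I_d)$, uniformly over convex Borel sets.
\end{enumerate}
\end{Lem}

\begin{proof}
Assumption \ref{stab} implies that $X$ is exponentially $\beta$-mixing. By Davydov's inequality, the covariances between entries of $U_i^{\otimes2}$ and $U_j^{\otimes2}$ are $\lesssim e^{-(|i-j|-1)\ell/K}$ for $i\ne j$. Together with $E\max_i|U_i|^8\lesssim k$, this proves (1).

In (2) the $U_i$ are martingale differences, and (1) with the moment bound gives the conditions of the martingale central limit theorem \cite{McL74}. Deleting $U_1$ and $U_k$ changes the normalized sum by $o_p(1)$. What remains depends only on the path on $[\ell,T-\ell]$, so mixing gives the independence.

For (3), pass to almost surely convergent subsequences and apply Lindeberg's theorem. Weak convergence to $N(0,I_d)$ is uniform over convex sets \cite{Ran62}.
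\end{proof}

The next lemma gives error bounds that are small relative to $s_u$, even when $s_u$ tends to zero. It uses the classical fact that a stationary scalar diffusion is time reversible, with $\pi_0$ equal to its normalized speed measure \cite{ItoMcK74}. Fix a norm $\|\cdot\|_{\mathcal E}$ on $\mathcal E$.

\begin{Lem}\label{fine}
Consider a drifting sequence and unit vectors $u$.
\begin{enumerate}
\item $s_u\asymp\|u^\top m\|_{\mathcal E}$. For $t\ge1$, we have $\|u^\top M_t\|_q\lesssim s_u\sqrt t$ and $\int_0^tu^\top m(X_s)ds=u^\top M_t+O_q(s_u)$.
\item There are stationary martingale differences $\eta_j$, each a functional of the path on $[t_{j-1},t_j]$, such that
\[
\zeta_j=\int_{t_{j-1}}^{t_j}m(X_s)ds+\Delta_jF(X)+\eta_j+O_q(h^2)
\]
and
\[
\|\eta_j\|_q\lesssim h,\qquad E[\eta_j^{\otimes2}]=h^2\Xi+O(h^{5/2}),\qquad\big|E[(u^\top\Delta_jM)(u^\top\eta_j)]\big|\lesssim h^2s_u.
\]
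\end{enumerate}
\end{Lem}

\begin{proof}
(1) Taking expectations in \eqref{ito} gives $\pi_0(m)=0$. With $f=\int_0^\infty P_tm\,dt$, we have
\begin{equation}\label{mart}
M_t=\int_0^tm(X_s)ds+f(X_t)-f(X_0).
\end{equation}
Indeed, the difference of the two sides is a martingale with stationary increments, so its second moment is proportional to $t$. By \eqref{ito} this moment is bounded, so it is zero.

Write $m_u=u^\top m$. Since $\mathcal E$ is finite-dimensional, $|m_u|+|m_u'|\le\|m_u\|_{\mathcal E}R$. Assumption \ref{stab} gives the same bound for $u^\top f$. By Burkholder's inequality, the two estimates in (1) hold with $\|m_u\|_{\mathcal E}$ in place of $s_u$. In particular, $s_u\lesssim\|m_u\|_{\mathcal E}$.

Conversely, $s_u^2=2\int_0^\infty\pi_0(m_uP_tm_u)dt$. By reversibility the integrand equals $\pi_0((P_{t/2}m_u)^2)\ge0$. The Gram matrices in $L^2(\pi_0)$ of a basis of $\mathcal E$ converge to a positive definite matrix, because the limit law has full support. Also $\|X_t-X_0\|_q\lesssim\sqrt t$ for $t\le1$. For such $t$ and some $K\geq1$, we get
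\[
\pi_0(m_uP_tm_u)=\pi_0(m_u^2)-\tfrac12E\big[(m_u(X_t)-m_u(X_0))^2\big]\ge(K^{-1}-Kt)\|m_u\|_{\mathcal E}^2.
\]
Integration over $[0,K^{-2}]$ gives $s_u\gtrsim\|m_u\|_{\mathcal E}$.

(2) By stationarity, take $j=1$. Write $\Delta=X_h-X_0$ and
\[
e=\zeta_1-\Delta_1F(X)-\int_0^hm(X_s)ds,\qquad\omega(x,y)=\rho(x)\{(y-x)^2-hC^2(x)\}.
\]
Taylor's formula for $F$ gives
\begin{equation}\label{e}
e=\omega(X_0,X_h)-\tfrac16\Psi''(X_0)\Delta^3-\int_0^h\{m(X_s)-m(X_0)\}ds+O_q(h^2).
\end{equation}
Two applications of Dynkin's formula give
\begin{gather}
E[\Delta^2|X_0]=hC^2(X_0)+O_q(h^2),\qquad E[\Delta^3|X_0]=O_q(h^2),\label{mom}\\
E[\Delta^4|X_0]=3h^2C^4(X_0)+O_q(h^{5/2}).\notag
\end{gather}
Likewise, $E[m(X_s)-m(X_0)|X_0]=O_q(h)$ for $s\le h$. Hence $E[e|X_0]=O_q(h^2)$. Set $\eta_1=e-E[e|X_0]$. By \eqref{e}, $\eta_1=\omega(X_0,X_h)+O_q(h^{3/2})$. The moment formulas then give the first two estimates for $\eta_1$.

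For the third, let $\bar\omega=\{\omega(X_0,X_h)+\omega(X_h,X_0)\}/2$. The derivatives of $\rho$ and $\rho C^2$ have polynomial growth, so $\eta_1=\bar\omega+O_q(h^{3/2})$. Since $\|u^\top M_h\|_2=s_u\sqrt h$, replacing $\eta_1$ by $\bar\omega$ changes the expectation by $O(h^2s_u)$. Now insert \eqref{mart}. The pair $(X_0,X_h)$ is exchangeable, $\bar\omega$ is symmetric in it, and $f(X_h)-f(X_0)$ is antisymmetric. So their product has mean zero. The remaining term is at most $h\|m_u(X_0)\|_2\|\bar\omega\|_2\lesssim h^2s_u$.
\end{proof}

Since $Th\to0$, summing (2) shows that for observation times $t\le T$,
\begin{equation}\label{sum}
\sum_{0<t_j\le t}\zeta_j=\int_0^tm(X_s)ds+F(X_t)-F(X_0)+O_q(\sqrt{Th}).
\end{equation}

\subsection{Proof of Theorem \ref{kernel}}
\subsubsection{Diffusion case}
The assertion follows from $s_u\asymp\|u^\top m\|_{\mathcal E}$ in Lemma \ref{fine}(1).

\subsubsection{Pure-jump case}
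Suppose that \eqref{singj} holds. Then $\psi_u=\Pi'$ and $\phi_u=\Pi''/2$ for a polynomial $\Pi$ of degree at most two. It\^o's formula gives $u^\top H_t=\Pi(X_t)-\Pi(X_0)$, so $s_u=0$.

Conversely, let $s_u=0$. Write $g_u=u^\top g$ and
\[
\Pi_x(y)=g_u(x)+\psi_u(x)(y-x)+\phi_u(x)(y-x)^2.
\]
The c\`adl\`ag process $u^\top M$ vanishes, and hence so do its jumps $\Pi_{X_{t-}}(X_t)-g_u(X_t)$. By the compensation formula,
\begin{equation}\label{fe}
x+zC(x)\in\bar I\quad\text{and}\quad g_u(x+zC(x))=\Pi_x(x+zC(x))
\end{equation}
for $\pi_0\otimes\nu_0$-almost all $(x,z)$. As $g_u$ is continuous, \eqref{fe} holds for all $x\in I$ and $z\in\supp\nu_0$. We show that this equation forces $g_u$ to be quadratic.

Given a point of $I$, condition (R) provides an open interval $J\subset I$ around it and an accumulation point $z$ with $1+zC'\ne0$ on $J$. Choose a strictly monotone sequence $z_i\to z$ in $\supp\nu_0$.

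\emph{Step 1: $g_u\in C^1(I)$.} Fix $x\in J$. By the implicit function theorem, there are $x_i\to x$ such that, for large $i$,
\[
x_i+z_iC(x_i)=x+zC(x),\qquad\text{and}\qquad\frac{x_i-x}{z_i-z}\to-\frac{C(x)}{1+zC'(x)}\ne0.
\]
So $x_i$ approaches $x$ from one side, and the side is the same for all $x\in J$. Put $N(x,z)=\psi_u(x)C(x)z+\phi_u(x)C^2(x)z^2$. By \eqref{fe}, $g_u(x_i)+N(x_i,z_i)=g_u(x)+N(x,z)$. Therefore
\[
\frac{g_u(x_i)-g_u(x)}{x_i-x}\to d(x):=-\p_xN(x,z)+\frac{1+zC'(x)}{C(x)}\p_zN(x,z),
\]
and $d$ is continuous on $J$. Thus both $g_u-\int d$ and its negative have a nonnegative upper Dini derivative, from a fixed side, at every point of $J$. A continuous function with this property is nondecreasing. Hence $g_u-\int d$ is constant on $J$. The intervals $J$ cover $I$, so $g_u\in C^1(I)$.

\emph{Step 2: $\Pi_x$ does not depend on $x$.} The map $y(x)=x+zC(x)$ is a $C^1$-diffeomorphism of $J$ onto an open interval $y(J)\subset I$. For $x\in J$, the function $g_u-\Pi_x$ vanishes at the distinct points $x+z_iC(x)$, which converge to $y(x)$. If $g_u\in C^r(y(J))$ for some $r\ge1$, Rolle's theorem gives
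\begin{equation}\label{jet}
g_u^{(j)}(y(x))=\Pi_x^{(j)}(y(x)),\qquad0\le j\le r,\quad x\in J.
\end{equation}
For $j=r$ the right side is a $C^1$ function of $x$, so $g_u\in C^{r+1}(y(J))$. By Step 1 and induction, \eqref{jet} holds with $r=3$. The case $j=3$ shows that $g_u$ is a polynomial of degree at most two on $y(J)$. The cases $j\le2$ show that $\Pi_x$ is this polynomial for every $x\in J$. So $x\mapsto\Pi_x$ is locally constant, and it equals a fixed polynomial $\Pi$ on the interval $I$.

\emph{Step 3.} We now have $g_u=\Pi$, $\psi_u=\Pi'$ and $\phi_u=\Pi''/2$. By It\^o's formula,
\[
0=u^\top M_t=-\int_0^t(c^2\phi_u+a\psi_u)(X_s)ds.
\]
Differentiating at $t=0$ and using the full support of $\pi_0$ gives \eqref{singj}.

Finally, suppose that $a$ vanishes at a point of $I$. At that point \eqref{singj} forces the constant $\phi_u$ to be zero. Then $\psi_u$ is constant and $a\psi_u\equiv0$. If $a\not\equiv0$, then $\psi_u=0$, and $u=0$ by Assumption \ref{model}(3). \qed

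\subsection{Proof of Theorem \ref{rate}}
(1) Apply Lemma \ref{coarse} to $\G_n$ and $\p_\theta\G_n$. Then apply Lemma \ref{block}(2), with $k=\lfloor\sqrt T\rfloor$, to the normalized increments of the associated martingales. This gives
\[
\big(T^{-1/2}\G_n,\ T^{-1/2}(\p_\theta\G_n-T\Gamma),\ X_0,\ X_T\big)\cil(\xi_1,\xi_2,X^{(0)},X^{(1)}).
\]
Since $u^\top m\equiv0$, \eqref{sum} gives $u^\top\G_n=u^\top\{F(X_T)-F(X_0)\}+o_p(1)$. The limit follows from \eqref{second}. If $u_\al\ne0$, then $\psi_u\not\equiv0$, so the independent summand $u^\top F(X^{(0)})$ is nondegenerate.

(2) Let $\mathcal V$ be the linear space of all pairs
\[
(v_1,v_2)=\Cov_{\pi_0}\big(\varphi,(m,\p_\theta m)\big),\qquad\varphi\in C_c^\infty(I).
\]
A linear form that vanishes on $\mathcal V$ is constant along $x\mapsto(m,\p_\theta m)(x)$. Identity \eqref{ito} holds for every $\theta$, and likewise for the $\theta$-derivatives. So $(\xi_1,\xi_2)$ is the limit in law of the centered and normalized time integral of $(m,\p_\theta m)$. The form therefore vanishes on $(\xi_1,\xi_2)$, which shows that $(\xi_1,\xi_2)\in\mathcal V$ almost surely. Hence we can choose $\varphi$ with $u^\top Q(v_1,v_2)\ne0$.

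Put $\varepsilon=T^{-1/2}$. The perturbed diffusion has stationary law $\pi_\varepsilon\propto e^{\varepsilon\varphi}\pi_0$. Since $m$ does not involve the true drift, its population score is $G_\varepsilon(\theta)=\pi_\varepsilon(m(\cdot,\theta))$. The contrasts converge uniformly as $\varepsilon\to0$. So $\ts_n\to\ts$, and $G_\varepsilon(\ts_n)=0$ for large $n$. Moreover,
\[
G_\varepsilon(\ts)=\varepsilon v_1+O(\varepsilon^2),\qquad\p_\theta G_\varepsilon(\ts)=\Gamma+\varepsilon v_2+O(\varepsilon^2),\qquad u^\top G_\varepsilon(\ts)=0.
\]
The expansion that led to \eqref{second} now gives
\[
Tu^\top\Gamma(\ts_n-\ts)\to u^\top Q(v_1,v_2)\ne0.
\]
By Girsanov's theorem, the Kullback--Leibler divergence $\mathrm{KL}(P,P^{(n)})$ on $[0,T]$ equals $\pi_0((C\varphi')^2)/8+o(1)$. The two error probabilities of any test add up to at least $\frac12e^{-\mathrm{KL}}$ \cite[Chapter 2]{Tsy09}. The claim follows with $\epsilon=|u^\top Q(v_1,v_2)|/3$. \qed

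\subsection{Proof of Theorem \ref{fail}}
By Assumption \ref{model}(3), the drift block of the limit of $\Var_{\pi_0}(F)$ is positive definite. Hence $\lambda_u\asymp1$. The expansion in (1) follows from \eqref{second} and $\hat\Gamma_n-\Gamma=O_p(T^{-1/2})$.

Put $v(t)=ts_u^2+2\lambda_u$, and let $t\in\{\ell,T\}$. Time reversal preserves $\int_0^tu^\top m(X_s)ds$ and changes the sign of $u^\top\{F(X_t)-F(X_0)\}$. So these two terms are orthogonal. By Lemma \ref{fine}(1) and mixing, their second moments are $ts_u^2(1+o(1))$ and $2\lambda_u+o(1)$. Thus \eqref{sum} gives
\[
E\Big[\Big(u^\top\sum_{0<t_j\le t}\zeta_j\Big)^2\Big]=v(t)(1+o(1)),\qquad\Big\|u^\top\sum_{0<t_j\le t}\zeta_j\Big\|_8\lesssim\sqrt{v(t)}.
\]
The case $t=T$ completes (1).

The case $t=\ell$ shows that Lemma \ref{block}(1) applies to $U_i=u^\top Y_i(\ts)/\sqrt{v(\ell)}$. On the event $\G_n(\tes)=0$ we have $Y_i(\tes)=Y_i^\circ(\tes)$. So \eqref{lip} gives
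\[
\sum_i|u^\top\{Y_i(\tes)-Y_i(\ts)\}|^2\le O_p(1)+2k^{-1}(u^\top\G_n)^2=o_p(kv(\ell)).
\]
Here we used $v(T)\le kv(\ell)$ and $kv(\ell)\to\infty$. Lemma \ref{block}(3) with $y_i=u^\top Y_i(\tes)/\sqrt{kv(\ell)}$ proves (2).

For (3), pass to a subsequence along which $Ts_u^2/(kv(\ell))\to r\in[0,1]$. By (1), \eqref{sum} and Lemma \ref{fine}(1),
\[
-Tu^\top\hat\Gamma_n(\tes-\ts)=u^\top M_T+O_p(1).
\]
By Lemma \ref{block}(2), this quantity divided by $\sqrt{kv(\ell)}$ converges in law to $N(0,r)$. Its bootstrap counterpart converges to $N(0,1)$. Hence $d_n$ converges in probability to a constant, which is zero for $r=1$, positive for $r<1$, and $1/2$ for $r=0$. Since $\lambda_u\asymp1$, the values $r=1$ and $r=0$ correspond to $Ts_u^2/k\to\infty$ and $Ts_u^2/k\to0$. \qed

\subsection{Proof of Theorem \ref{fix}}
Condition (S) has the following consequence:
\begin{equation}\label{conS}
\psi_u'=2\phi_u\ \text{ and }\ c^2\phi_u+a\psi_u=0\ \text{ on }I\quad\Longrightarrow\quad u=0.
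\end{equation}
Indeed, the two equations make $\psi_u$ a multiple of the scale density. So $\psi_u=0$, and then $\phi_u=0$.

We construct positive definite matrices $B_n$ and block functionals $U_i$ such that $E[U_1|X_0]=0$, $\|U_1\|_8\lesssim1$, $E[U_1^{\otimes2}]\to I_p$, and
\begin{equation}\label{appr}
\big\|(\ell B_n)^{-1/2}\tilde Y_1-U_1\big\|_2\to0,\qquad\Big\|(TB_n)^{-1/2}\tilde\G_n-k^{-1/2}\sum_iU_i\Big\|_2\to0.
\end{equation}

\subsubsection{Pure-jump case}
By Theorem \ref{kernel}(2) and \eqref{conS}, $\Sigma$ is positive definite. Take $B_n=\Sigma$ and $U_1=(\ell\Sigma)^{-1/2}M_\ell$. All the required properties follow from Lemma \ref{coarse}, because the boundary correction is $O_q(1)$.

\subsubsection{Diffusion case}
Take $B_n=\Sigma+h\Xi$. The function $u\mapsto\|u^\top m\|_{\mathcal E}^2+u^\top\Xi u$ converges uniformly on the unit sphere. A zero of the limit would satisfy $u^\top m\equiv0$ and $u^\top\rho\equiv0$, which \eqref{conS} excludes. By Lemma \ref{fine}(1), $s_u^2+u^\top\Xi u\gtrsim1$. Therefore
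\begin{equation}\label{Bn}
u^\top B_nu\asymp s_u^2+h\quad\text{uniformly in }|u|=1.
\end{equation}
Put $W_t=M_t+\sum_{0<t_j\le t}\eta_j$ and $U_1=(\ell B_n)^{-1/2}W_\ell$. Lemma \ref{fine} and Burkholder's inequality give $\|u^\top W_\ell\|_8^2\lesssim\ell(s_u^2+h)$. Orthogonality of martingale differences gives
\[
E[(u^\top W_\ell)^2]=\ell\{u^\top B_nu+O(h^{3/2}+hs_u)\}=\ell\,u^\top B_nu\,\{1+O(\sqrt h)\}.
\]
Lemma \ref{fine} also gives
\[
\|u^\top(\tilde Y_1-W_\ell)\|_2\lesssim s_u+\ell h,\qquad\|u^\top(\tilde\G_n-W_T)\|_2\lesssim s_u+Th.
\]
For $t\in\{\ell,T\}$, \eqref{Bn} shows that
\[
\frac{s_u+th}{\sqrt{t\,u^\top B_nu}}\lesssim t^{-1/2}+\sqrt{th}\to0.
\]
These bounds are uniform in $u$. Taking $u$ proportional to $B_n^{-1/2}v$ for fixed vectors $v$ yields all the required properties.

\subsubsection{Conclusion in both cases}
By \eqref{appr} and Lemma \ref{block}(2), $(TB_n)^{-1/2}\tilde\G_n\cil N(0,I_p)$, and this convergence is uniform over convex sets. Put $y_i=(TB_n)^{-1/2}(\tilde Y_i-k^{-1}\tilde\G_n)$. By \eqref{appr} and stationarity, $\sum_i|y_i-k^{-1/2}U_i|^2\cip0$. Lemma \ref{block}(1) then gives $\max_i|y_i|\cip0$ and
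\[
(TB_n)^{-1/2}V_n(\ts)(TB_n)^{-1/2}=\sum_iy_i^{\otimes2}\cip I_p.
\]
Assertion (2) follows. Assertion (1) follows from Lemma \ref{block}(3), since $(TB_n)^{-1/2}$ maps convex sets to convex sets.

For (3), write $\delta=\theta-\ts$. The corrected versions of \eqref{unif} and \eqref{lip} give, uniformly in $\theta$ and in unit vectors $u$,
\begin{align*}
|\tilde\G_n(\theta)-\tilde\G_n(\ts)-T\Gamma\delta|&\le O_p(\sqrt T)|\delta|+KT|\delta|^2,\\
(u^\top V_n(\theta)u)^{1/2}&\le(u^\top V_n(\ts)u)^{1/2}+O_p(\sqrt T)|\delta|.
\end{align*}
Here $K$ is deterministic, as it comes from Taylor's formula for $G$. Hence, uniformly in $\theta\in\mathcal R_n$ and $|u|=1$,
\begin{equation}\label{width}
|u^\top\Gamma\delta|\le O_p(T^{-1/2})\big\{(u^\top B_nu)^{1/2}+|\delta|\big\}+K|\delta|^2.
\end{equation}
Choose $\epsilon_0$ such that $|\Gamma\delta|\ge2K|\delta|^2$ for $|\delta|\le\epsilon_0$ and large $n$. Maximizing over $u$ gives $|\delta|=O_p(T^{-1/2})$ uniformly on the set in (3). Insert this bound in \eqref{width}, and use $u^\top B_nu\lesssim s_u^2+h$ and $h=o(1/T)$. This proves (3). \qed

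\subsection{Proof of Proposition \ref{vas}}
Here $\Phi=(\gam^{-3},0,0)$ and $\Psi=\gam^{-2}(0,\mu-x,\kappa)$. For every $\theta$,
\[
\gam^3m_1=C^2-\gam^2,\qquad\gam^2m_2=\tfrac12C^2-\kappa(x-\mu)^2,\qquad\gam^2m_3=\kappa^2(x-\mu).
\]
At $\ts$ these functions span the same space as the centered versions of $C^2$, $x^2$ and $x$. By Theorem \ref{kernel}(1), the dimension of this space is the rank of $\Sigma$. This proves the assertions on the rank.

Let $C^2=\sigma_0+\sigma_1x+\sigma_2x^2$, and put
\[
u(\theta)=\Big(\gam^3\Big(1-\frac{\sigma_2}{2\kappa}\Big),\ \frac{\sigma_2\gam^2}{\kappa},\ -\frac{(\sigma_1+2\sigma_2\mu)\gam^2}{\kappa^2}\Big).
\]
Direct substitution gives $u(\theta)^\top m(x,\theta)=\varrho(\theta)$ for all $x$ and $\theta$. In particular, $\varrho(\ts)=0$. Since $F$ is quadratic and $\rho$ does not depend on $x$, we have exactly
\[
u(\theta)^\top\tilde Y_i(\theta)=\ell\varrho(\theta)+u(\theta)^\top\rho(\theta)D_i,
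\]
where $D_i$ is the sum of $(\Delta_jX)^2-hC^2(X_{t_{j-1}})$ over the $i$-th block. By \eqref{mom}, both $\sum_iD_i^2$ and $(\sum_iD_i)^2$ are $O_p(Th)$. The factor $u(\theta)^\top\rho(\theta)$ is bounded on $\Theta$. Taking $u=u(\theta)$ in the definition of $\mathcal R_n$, we get
\[
\sup_{\theta\in\mathcal R_n}|\varrho(\theta)|=O_p(\sqrt{Th}/T)=O_p(n^{-1/2}).
\]
Finally, apply the same identity at $\tes$, with the whole sample as one block. Since $\G_n(\tes)=0$ with probability tending to one,
\[
T\varrho(\tes)=u(\ts)^\top\{F(X_0)-F(X_T)\}+o_p(1).
\]
We have $u(\ts)^\top\Psi=-L'$, and $X_0$ and $X_T$ are asymptotically independent. The limit law follows. \qed

\end{document}
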